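\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\widetilde{\sigma}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Estimation below the scale of the increments]{Estimation of a Lipschitz diffusion coefficient in parabolic SPDEs below the scale of the increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

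\begin{abstract}
We study the recovery of a Lipschitz function $\sigma$ in the parabolic equation $Lu=\sigma(u)\dot W$. The noise is white in time, and in space it is either white ($d=\beta=1$) or has Riesz covariance of order $\beta<\min(2,d)$. From one path, observed with spatial mesh $h$ and temporal mesh $h^2$, we construct an estimator whose $L^p$ error is $O(h^\kappa)$ for any prescribed $\kappa<\min(1,2-\beta)$, at the visited levels where $\sigma$ is positive. The earlier exponents were below $1/3$ and concerned a predictor that depends on the law of $u$. For $d=1$ we prove that our exponent is optimal.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article concerns the non-parametric estimation of the function $\sigma$ in $Lu=\sigma(u)\dot W$, where $L$ is a known parabolic operator with variable coefficients and $\dot W$ is a Gaussian noise. The basic example is the stochastic heat equation. The function $\sigma$ tells how strongly the noise acts in each state of the system, and we ask how precisely it can be read off from the values of $u$ on a fine grid. We assume only that $\sigma$ is Lipschitz, which is the usual hypothesis of the solution theory \cite{AV,Dalang,Walsh}.

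Much of the statistical theory of stochastic partial differential equations (SPDEs) deals with additive noise, see \cite{BT,HT} and the survey \cite{Cialenco}. For multiplicative noise, small increments of $u$ behave like Gaussian increments multiplied by $\sigma(u)$, see \cite{FKM}. Power variations therefore recover integrals of powers of $\sigma(u)$ and finite-dimensional parameters \cite{Chong1,OT,PT}. A central limit theorem for four times differentiable $\sigma$ is proved in \cite{Chong2}, and the diffusivity is estimated in \cite{JR}. The closest work to ours is that of Andersson, Avelin, Garino, Ilmonen and Viitasaari \cite{AAGIV}, who study the function $\sigma$ itself. Their predictor is the conditional expectation, given $u(x_0,t_0)$, of a squared local average of finite differences of mesh $h$. They bound its $L^p$ error by $Kh^\kappa$, where $\kappa<2(2-\beta)/(12-\beta)$ for Riesz noise of order $\beta<1$, and $\kappa<2/9$ for white noise. We know of no better rate in this setting.

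We improve this result in three steps. First, a different choice of finite differences gives a predictor with any exponent $\kappa<1-\beta/2$, in the same norm and for all $\beta<\min(2,d)$. Here $h^{1-\beta/2}$ is the size of one increment of $u$, which is the resolution one expects from a regression on increments. Second, and this is our main result, we pass below that resolution. An estimator computed from a single path attains any exponent $\kappa<\min(1,2-\beta)$ at the visited levels where $\sigma$ is positive. For every noise considered in \cite{AAGIV} this means any $\kappa<1$. Third, for $d=1$ no estimator attains an exponent above $1$.

The gain in the second step comes from the occupation density of $u$. We show that, to first order, it reproduces the small-scale oscillations of $\sigma$ with an explicit coefficient. Scalar diffusions offer a familiar analogue: their occupation density is the local time divided by $\sigma^2$. For estimation in that setting see \cite{FZ,Hoffmann}, and \cite{Chorowski} for an estimator that expresses the volatility through the invariant density. Kernel quotients with two bandwidths are studied for ordinary regression in \cite{CM}. Our proofs also borrow the short-time freezing of the coefficient from \cite{DR,FP}, and the comparison of martingales in relative entropy from \cite{EMZ,Lehec}.

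Section~\ref{sec:main} contains the constructions and the results, and Section~\ref{sec:prelim} collects auxiliary estimates. The three theorems are proved in Sections~\ref{sec:pred}, \ref{sec:proof} and \ref{sec:lower}.

\section{A single-path estimator of the diffusion function}\label{sec:main}

Fix $T>0$. On $\R^d\times[0,T]$ we study
\begin{equation}\label{SPDE}
Lu=\sigma(u)\dot W,\quad u(\cdot,0)=u_0,\qquad L=\partial_t-\sum_{i,j}a_{ij}(x,t)\partial_{x_ix_j}-\sum_ib_i(x,t)\partial_{x_i}.
\end{equation}
As in \cite{AAGIV}, the coefficients are bounded and have bounded continuous first derivatives, the symmetric matrix $A=(a_{ij})$ is uniformly elliptic, and $u_0$ is bounded and Lipschitz. The function $\sigma\ge0$ is $M$-Lipschitz, with $\sigma(0)\le M$. The noise is white in time with spatial covariance $\gamma$. Either $\gamma(x)=|x|^{-\beta}$ with $0<\beta<\min(2,d)$, or $d=1$ and $\gamma$ is the Dirac mass, in which case we put $\beta=1$. We set
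\[
H=1-\beta/2,\qquad \langle f,g\rangle_\gamma=\int f\,(\gamma*g),\qquad \|f\|_\gamma^2=\langle f,f\rangle_\gamma,
\]
and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. Points are written $\zeta=(x,t)$ and $\zeta'=(x',t')$, with $|\zeta-\zeta'|=|x-x'|+|t-t'|^{1/2}$. Let $\Gamma$ be the fundamental solution of $L$, and put
\[
\Gamma_s^\zeta(z)=\Gamma(x,t;z,s)\one_{s<t},\qquad D(\zeta,\zeta')=\int_0^T\|\Gamma_s^\zeta-\Gamma_s^{\zeta'}\|_\gamma^2\,ds .
\]
Thus $D$ is the variance of $u(\zeta)-u(\zeta')$ when $\sigma\equiv1$.

We begin with the predictor. A difference of high order, taken slightly after time $t$, is almost unaffected by the noise before time $t$. Fix an integer $n>2/H$ and let
\[
\rho^2=h^2\lceil h^{-2/n}\rceil,\qquad \nabla_hf(x,t)=f(x+he_1,t)-f(x,t).
\]
For $1\le j\le n$ put $\zeta_j=(x,t+j\rho^2)$ and
\begin{equation}\label{Y}
G_s^{\zeta,j}=\nabla_h^n\Gamma_s^{\zeta_j},\qquad m_{\zeta,j}^2=\int_t^{t+j\rho^2}\|G_s^{\zeta,j}\|_\gamma^2\,ds,\qquad Y_{\zeta,j}=\frac{\nabla_h^nu(\zeta_j)}{m_{\zeta,j}},
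\end{equation}
where $\nabla_h$ acts on $x$. The following is the direct counterpart of \cite[Theorems 2.1 and 2.3]{AAGIV}.

\begin{theorem}\label{thm:pred}
For every $p\in[1,\infty)$ there is $K$ such that, for all small $h$ and all $\zeta\in\R^d\times[0,T-\rho^2]$,
\[
\big\|\E[Y_{\zeta,1}^2\mid u(\zeta)]-\sigma^2(u(\zeta))\big\|_p\le Kh^{(1-\beta/2)(1-1/n)}.
\]
\end{theorem}

We now construct the estimator. Fix $T_0\in(0,T)$. The data are the values of one path on
\[
\G_h=(h\mathbb Z^d\times h^2\mathbb Z)\cap([0,1]^d\times[T_0,T]).
\]
By $\Av$ we denote the average over those $\zeta\in\G_h$ for which $Y_{\zeta,1},\dots,Y_{\zeta,n}$ use only points of $\G_h$. They form a product set, so $\Av=\Av_t\Av_x$.

Two deterministic corrections are needed. The first is an extrapolation to zero lag. Consider the signed measure of mass one
\[
w_{\zeta,j}(dz,ds)=m_{\zeta,j}^{-2}\,G_s^{\zeta,j}(z)\,(\gamma*G_s^{\zeta,j})(z)\,\one_{t<s<t+j\rho^2}\,dz\,ds .
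\]
Let $Q_\zeta=\sum_{j=1}^nc_{\zeta,j}Y_{\zeta,j}^2$, where the coefficients solve
\begin{equation}\label{system}
\sum_{j=1}^nc_{\zeta,j}\int D(\zeta,\zeta')^l\,w_{\zeta,j}(d\zeta')=\one_{l=0},\qquad l=0,\dots,n-1 .
\end{equation}
This system is invertible for small $h$, see Lemma~\ref{lem:diff}.

The second correction measures the response of the occupation density to $\sigma$. For a constant matrix $A$, let $p_\tau^A$ be the centered Gaussian density with covariance $2\tau A$, and $p_\tau^A=0$ for $\tau\le0$. For $y\in\R^d$ and $\tau>0$ put
\begin{equation}\label{theta}
\begin{gathered}
w^A(y,\tau)=p_\tau^A(y)(\gamma*p_\tau^A)(y),\qquad D^A(y,\tau)=\int_0^\infty\|p_s^A-p_{s-\tau}^A(\cdot-y)\|_\gamma^2\,ds,\\
\theta(A)=\iint_{\{D^A\le1\}}w^A(y,\tau)\,dy\,d\tau,\qquad\theta_\zeta=\theta(A(\zeta)).
\end{gathered}
\end{equation}

Let $\phi_B$ be the centered Gaussian density on $\R$ with variance $B$. For a level $v\in\R$ write $K_\zeta^\lambda=\phi_{\lambda^2}(u(\zeta)-v)$. We use the two bandwidths $\varepsilon=h^{H-2/n}$ and $h$, and define
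\begin{equation}\label{estimator}
\widehat\sigma_h^2(v)=\frac{\Av\big[\theta_\zeta K_\zeta^\varepsilon Q_\zeta\big]}{h\vee\Av\big[K_\zeta^h-(1-\theta_\zeta)K_\zeta^\varepsilon\big]},\qquad \widehat p_h(v)=\Av K_\zeta^\varepsilon .
\end{equation}
These formulas use only the data, $L$ and $\gamma$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $0<\kappa<\min(1,2-\beta)$, and take $n$ so large that $\kappa<\min(1,2-\beta)\big(1-\frac2{nH}\big)$. For $\omega>0$ let
\[
\mathcal V_h=\{v\in[-M,M]:\ \sigma(v)\ge\omega,\ \widehat p_h(v)\ge\omega\}.
\]
For every $p\in[1,\infty)$ there is $K$ such that, for all small $h$ and with $\sup\emptyset=0$,
\[
\Big\|\sup_{v\in\mathcal V_h}\big|\widehat\sigma_h^2(v)-\sigma^2(v)\big|\Big\|_p\le Kh^\kappa .
\]
\end{theorem}

\begin{remark}
In both theorems, $K$ and the threshold for $h$ depend on $\sigma$ only through $M$. They may depend on $L,\gamma,u_0,T,n,p$, and in Theorem~\ref{thm:main} on $T_0,\omega,\kappa$. The condition on $\widehat p_h$ selects the levels that the path has visited. The levels in $[-M,M]$ that it excludes carry at most $2M\omega$ of the mass of the probability density $\widehat p_h$. Theorem~\ref{thm:pred} needs no positivity of $\sigma$. For white noise, the exponent $2/9$ of \cite{AAGIV} becomes $1/2$ in Theorem~\ref{thm:pred} and $1$ in Theorem~\ref{thm:main}.
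\end{remark}

For $d=1$ there are $N\asymp h^{-3}$ observations, and Theorem~\ref{thm:main} gives the rate $N^{-1/3}$ up to an arbitrarily small power. The next result shows that this is optimal, for white noise and for every Riesz kernel. We make no claim of optimality for $d\ge2$.

\begin{theorem}\label{thm:lower}
Let $d=1$, let $\kappa\in(1,2]$, and let $v$ lie outside the closure of $u_0(\R)$. Let $\PP_0$ and $\PP_1$ be the laws of $(u(\zeta))_{\zeta\in\G_h}$ for
\[
\sigma_0\equiv1,\qquad\sigma_1=1+(h^\kappa-|\cdot-v|)_+ .
\]
Then $\|\PP_0-\PP_1\|_{\mathrm{TV}}\to0$. Moreover, there is $\omega>0$ such that every family of estimators $\vartheta_h$ satisfies
\[
\liminf_{h\to0}\ \max_{i=0,1}\ \PP_i\big(|\vartheta_h-\sigma_i^2(v)|\ge h^\kappa,\ \widehat p_h(v)\ge\omega\big)>0 .
\]
\end{theorem}

\section{Preliminary bounds and auxiliary results}\label{sec:prelim}

The positive constants $c,C$ do not depend on $h$ and may change between occurrences. We write $g_\tau$ for the centered Gaussian density on $\R^d$ with covariance $C\tau I$, with the same convention for $C$, and $g_\tau=0$ for $\tau\le0$.

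We write $X\prec Y$ if $|X|\le\Xi Y$, where $\|\Xi\|_p\le C_{p,\eta}h^{-\eta}$ for all $p<\infty$ and $\eta>0$, uniformly in the parameters present. This relation is stable under finite sums and products, and under averages of $h^{-C}$ terms, since $\|\max_{i\le N}\Xi_i\|_p\le N^{1/p}\max_i\|\Xi_i\|_p$. For deterministic $Y$ it is also stable under integration over a parameter. A quantity is \emph{negligible} if it is $\prec h^q$ for every $q$. If $X\prec Y$, then $\PP(|X|>h^{-\eta}Y)$ is negligible.

\subsection{Walsh integrals}
Let $(\F_s)$ be the filtration of the noise, and write $u_s=u(\cdot,s)$. Equation \eqref{SPDE} has a unique mild solution \cite{AV,Dalang,Walsh}. It satisfies
\begin{equation}\label{mild}
U_s^\zeta:=\E[u(\zeta)\mid\F_s]=\bar u(\zeta)+\int_0^s\!\!\int\Gamma_r^\zeta(z)\sigma(u(z,r))\,W(dz,dr),\qquad\bar u(\zeta)=\int\Gamma_0^\zeta u_0,
\end{equation}
with $U_s^\zeta=u(\zeta)$ for $s\ge t$. The Walsh integral of a predictable field $X$ is a continuous martingale with quadratic variation $\int\|X_s\|_\gamma^2ds$. For deterministic $f$ and $p\ge2$, the Burkholder--Davis--Gundy (BDG) and Minkowski inequalities give
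\begin{equation}\label{BDG}
\Big\|\iint fX\,dW\Big\|_p^2\le C\int\big\|\,|f_s|\,\|X_s\|_p\big\|_\gamma^2\,ds .
\end{equation}
By scaling,
\begin{equation}\label{gg}
(\gamma*g_\tau)(y)\le C(|y|+\sqrt\tau)^{-\beta},\qquad\|g_\tau\|_\gamma^2\le C\tau^{H-1},\qquad|y|^ag_\tau(y)\le C\tau^{a/2}g_\tau(y)\quad(a\ge0).
\end{equation}

\subsection{Estimates for the fundamental solution}
Let $\tau=t-s>0$. We use the following classical facts, see \cite[Chapters 1 and 9]{Friedman} and \cite[Chapter IV]{LSU}. The function $\Gamma_s^\zeta$ is a probability density, and
\begin{equation}\label{heat}
|\partial_x^m\partial_t^k\Gamma(x,t;z,s)|\le C\tau^{-|m|/2-k}g_\tau(x-z),\qquad|m|+2k\le2 .
\end{equation}
With $Z(x,t;z,s)=p_\tau^{A(z,s)}(x-z)$, the difference $\Gamma-Z$ is the space-time convolution of $Z$ with the sum $\Phi$ of the iterated kernels of $-LZ$. Lipschitz coefficients give $|LZ|\le C\tau^{-1/2}g_\tau$, and hence the same bound for $\Phi$. Convolving with $Z$ and with its gradient, we obtain
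\begin{equation}\label{levi}
|\Gamma-Z|\le C\sqrt\tau\,g_\tau(x-z),\qquad|\partial_{x_i}(\Gamma-Z)|\le Cg_\tau(x-z).
\end{equation}
Consequently, for any value $A$ of the coefficient matrix,
\begin{gather}
|\Gamma_s^\zeta(z)-p_\tau^A(x-z)|\le C\big(\sqrt\tau+|A-A(\zeta)|\big)g_\tau(x-z),\label{frozen}\\
|\Gamma_s^\zeta(z)-\Gamma_s^{\zeta'}(z)|\le C|\zeta-\zeta'|\,\tau^{-1/2}g_\tau(x-z)\qquad\text{if }\tau\ge4|\zeta-\zeta'|^2,\label{incr}\\
\|\Gamma_s^\zeta\|_\gamma^2\asymp\tau^{H-1},\qquad\langle\Gamma_s^{(x,t)},\Gamma_s^{(x',t)}\rangle_\gamma\le C|x-x'|^{-\beta}.\label{norm}
\end{gather}
The lower bound in \eqref{norm} holds because half of the mass of $\Gamma_s^\zeta$ lies in a ball of radius $C\sqrt\tau$. Splitting the integral at $\tau=4|\zeta-\zeta'|^2$, we also get
\begin{equation}\label{Dbound}
D(\zeta,\zeta')\le\int_0^T\big\|\,|\Gamma_s^\zeta-\Gamma_s^{\zeta'}|\,\big\|_\gamma^2\,ds\le C|\zeta-\zeta'|^{2H}.
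\end{equation}

\begin{lemma}\label{lem:D}
Let $t\ge T_0$, $0<\tau\le t$, $\zeta'=(x-y,t-\tau)$ and $A\in\{A(\zeta),A(\zeta')\}$. Then
\[
|D(\zeta,\zeta')-D^A(y,\tau)|\le C|\zeta-\zeta'|^{1+H}.
\]
Moreover $c\le\theta(A)\le1$, and the image of $w^A\,dy\,d\tau$ under $D^A$ is $\theta(A)$ times Lebesgue measure on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $r=|\zeta-\zeta'|$. Both variances are $O(r^{2H})$, so we may assume $r\le T_0\wedge\frac14$. Put $f_s=\Gamma_{t-s}^\zeta-\Gamma_{t-s}^{\zeta'}$, and let $f_s^A$ be the same difference formed with $p^A$. We compare the integrals of $\|f_s\|_\gamma^2$ and $\|f_s^A\|_\gamma^2$, using \eqref{frozen} and \eqref{incr}.

On $[0,4r^2]$ each integral is $O(r^{2H})$, while that of $\|f_s-f_s^A\|_\gamma^2$ is $O(r^{2+2H})$. So they differ by $O(r^{1+2H})$. On $[4r^2,r]$ both norms are $O(rs^{H/2-1})$ and $\|f_s-f_s^A\|_\gamma\le Cs^{H/2}$. The difference is at most $C\int_0^rrs^{H-1}ds\le Cr^{1+H}$. Beyond $r$, each integral is at most $C\int_r^\infty r^2s^{H-2}ds\le Cr^{1+H}$.

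Under $(y,\tau)\mapsto(Ry,R^2\tau)$, both $D^A$ and the measure $w^Ady\,d\tau$ are multiplied by $R^{2H}$. Hence $\{D^A\le e\}$ has mass $\theta(A)e$. The bounds on $\theta(A)$ follow from $\int_0^\tau\!\int w^A\le D^A(y,\tau)\le C(|y|+\sqrt\tau)^{2H}$.
\end{proof}

\subsection{Moment bounds}

\begin{lemma}\label{lem:mom}
We have $\|u(\zeta)\|_p\le C$, $|\bar u(\zeta)-\bar u(\zeta')|\le C|\zeta-\zeta'|$ and $\|u(\zeta)-u(\zeta')\|_p\le C|\zeta-\zeta'|^H$. If $R^2\le t$, $U=U_{t-R^2}^\zeta$ and $\xi_\zeta=\int_{t-R^2}^t\int\Gamma_s^\zeta\,dW$, then
\begin{equation}\label{euler}
\|u(\zeta)-U\|_p\le CR^H,\qquad\|u(\zeta)-U-\sigma(U)\xi_\zeta\|_p\le CR^{2H}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound is the usual consequence of \eqref{BDG} and Gronwall's lemma. The derivatives of $\Gamma$ in $(x,t)$ have integral zero in $z$, and $u_0$ is Lipschitz. So \eqref{heat} gives $|\partial_{x_i}\bar u|\le C$ and $|\partial_t\bar u|\le Ct^{-1/2}$, which is the second bound. The third follows from \eqref{BDG} and \eqref{Dbound}, and the first part of \eqref{euler} from \eqref{BDG} and \eqref{norm}. Thus $\|\sigma(u(z,s))-\sigma(U)\|_p\le C(R+|z-x|)^H$ for $t-R^2\le s\le t$. Inserting this in \eqref{BDG} and using \eqref{gg} proves the last bound.
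\end{proof}

\begin{lemma}\label{lem:diff}
Let $\tau'=t+j\rho^2-s>0$. Then
\begin{equation}\label{Gbound}
|G_s^{\zeta,j}(z)|\le C\Big(1\wedge\frac{h^2}{\tau'}\Big)\sum_{i=0}^ng_{\tau'}(x+ihe_1-z),\qquad m_{\zeta,j}\ge ch^H,\qquad\big\|\E[Y_{\zeta,j}\mid\F_t]\big\|_p\le C\sqrt h .
\end{equation}
For small $h$ and $t\ge T_0$, the system \eqref{system} has a unique solution, and $|c_{\zeta,j}|\le C$.
\end{lemma}

\begin{proof}
We drop the indices $\zeta,j$. The first bound follows from \eqref{heat}. By \eqref{norm}, $\|G_s\|_\gamma^2\ge c\tau'^{-\beta/2}-Ch^{-\beta}$. Integration over $\tau'\le c'h^2$, with $c'$ small, gives the second.

For the third, write $\Gamma=Z+(\Gamma-Z)$. The kernel $Z$ is Gaussian in $x$, so we may use its derivatives of order $n$. For $\Gamma-Z$ we use either \eqref{levi} or the bound on second derivatives. For $\tau'\ge h^2$ this yields
\[
|G_s(z)|\le C\big[(h/\sqrt{\tau'})^n+\min(h,h^2/\tau')\big]g_{\tau'}(x-z).
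\]
If $s\le t$, then $\tau'\ge\rho^2$. Also $(h/\rho)^{n-1}\le\sqrt h$. By \eqref{BDG}, the squared $L^p$ norm of $\int_0^t\!\int G\sigma(u)\,dW$ is therefore at most
\[
C\big(h^{2H}(h/\rho)^{2n-2H}+h^{2+H}\big)\le Ch^{2H+1}.
\]
The deterministic part equals $\int G_0(z)(u_0(z)-u_0(x))dz$, which is $O(h^{3/2})$. This proves \eqref{Gbound}.

By \eqref{Gbound} and \eqref{gg}, the density of $w_{\zeta,j}$ is bounded in absolute value by
\begin{equation}\label{wbound}
Ch^{-2H}\Big(1\wedge\frac{h^2}{\tau'}\Big)^2\tau'^{H-1}\sum_{i=0}^ng_{\tau'}(x+ihe_1-z),\qquad0<\tau'<j\rho^2 .
\end{equation}
This function has bounded integral, and its integral against $|(z,s)-\zeta_j|^a$ is at most $C\rho^a(h/\rho)^{a\wedge1}$ for $a>0$. Since $\sqrt D$ satisfies the triangle inequality, \eqref{Dbound} and Lemma~\ref{lem:D} give, uniformly in $\zeta$ and for each fixed $l$,
\[
\int D(\zeta,\zeta')^lw_{\zeta,j}(d\zeta')=D(\zeta,\zeta_j)^l+o(\rho^{2Hl})=\big(\rho^{2H}D^{A(\zeta)}(0,1)\big)^l\big(j^{Hl}+o(1)\big).
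\]
Dividing the $l$th equation by the first factor does not change the right side of \eqref{system}. The resulting matrix converges to the invertible Vandermonde matrix $(j^{Hl})$.
\end{proof}

\subsection{Technical lemmas}
From now on $v$ is a level with $|v|\le M$ and $\varsigma:=\sigma(v)\ge\omega$. The estimates are uniform in such $v$. The next proof iterates the freezing argument of \cite{FP}.

\begin{lemma}\label{lem:ball}
Let $0<\tau\le t$, $\lambda\ge h^2$ and $x_1\ne x_2$. Put $P_k(\lambda)=\PP(\max_{i\le k}|u(x_i,t)-v|\le\lambda\mid\F_{t-\tau})$. Then
\[
P_1(\lambda)\prec\lambda\tau^{-H/2},\qquad P_2(\lambda)\prec\lambda^2\tau^{-H}(|x_1-x_2|\wedge1)^{-H}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda=(\sqrt\tau\wedge1)^H$ if $k=1$, and $\Lambda=(\sqrt\tau\wedge|x_1-x_2|\wedge1)^H$ if $k=2$. Fix $\eta\in(0,1)$ and suppose first that $\lambda\le h^{3\eta}\Lambda$. Put $\ell=h^{-\eta}\lambda$ and $R=\ell^{1/H}$, so that $\ell^2\le h^\eta\lambda$ and $R^2\le\tau$. Apply \eqref{euler} at the points $(x_i,t)$. Outside an event of negligible probability,
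\[
|u(x_i,t)-U_i-\sigma(U_i)\xi_i|\le\lambda,\qquad|u(x_i,t)-U_i|\le\tfrac13h^{-\eta^2}\ell .
\]
The event defining $P_k(\lambda)$ then implies $|U_i+\sigma(U_i)\xi_i-v|\le2\lambda$ and $|U_i-v|\le\frac23h^{-\eta^2}\ell$. The latter condition is $\F_{t-R^2}$-measurable and forces $\sigma(U_i)\ge\omega/2$ for small $h$.

The Gaussian vector $(\xi_i)$ is independent of $\F_{t-R^2}$. By \eqref{norm}, its variances are of order $\ell^2$ and its correlation is at most $C(R/|x_1-x_2|)^\beta=o(1)$. So its density is at most $C\ell^{-k}$. Conditioning on $\F_{t-R^2}$, and then passing from $U_i$ back to $u(x_i,t)$, we obtain
\[
P_k(\lambda)\le Ch^{k\eta}P_k(h^{-\eta-\eta^2}\lambda)+\text{negligible}.
\]
After at most $2/\eta$ iterations the radius lies in $(h^{3\eta}\Lambda,\Lambda]$. Hence
\[
P_k(\lambda)\le C_\eta h^{-5k\eta}(\lambda/\Lambda)^kP_k(\Lambda)+\text{negligible},\qquad h^2\le\lambda\le\Lambda,
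\]
the case $\lambda>h^{3\eta}\Lambda$ being trivial. Since $\eta$ is arbitrary, the bound on $P_1$ follows. For $P_2$ we use $P_2(\Lambda)\le P_1(\Lambda)$ if $\lambda\le\Lambda$, and $P_2(\lambda)\le P_1(\lambda)$ otherwise. In both cases $P_2(\lambda)\prec\lambda^2\Lambda^{-1}\tau^{-H/2}$, which implies the claim.
\end{proof}

We localize near the level $v$ with the weight
\[
\chi_\lambda=\chi_\lambda(\zeta)=\frac{\lambda}{\lambda^2+|u(\zeta)-v|^2}.
\]

\begin{lemma}\label{lem:occ}
For $\lambda\ge h$ we have $\Av_t(\Av_x\chi_\lambda)^2\prec1$.
\end{lemma}

\begin{proof}
Since $\chi_\lambda\le C\sum_{j\ge0}4^{-j}\lambda^{-1}\one\{|u-v|\le2^j\lambda\}$, it suffices to prove $\Av_tX_t\prec1$ for
\[
X_t=\big(\lambda^{-1}\Av_x\one\{|u(x,t)-v|\le\lambda\}\big)^2\le h^{-2}.
\]
Expand the square and apply Lemma~\ref{lem:ball}. The diagonal has weight $Ch^d\le C\lambda$, and $|x_1-x_2|^{-H}$ has bounded average off the diagonal. Hence $\E[X_t\mid\F_{t'}]\prec(t-t')^{-H}$ for $t'<t$. As $H<1$,
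\[
\Xi:=\max_{t'}\E\big[\Av_t\one_{t\ge t'}X_t\mid\F_{t'}\big]\prec1,
\]
where $t'$ runs over the grid times. We conclude with Garsia's argument. Let $0=I_0\le I_1\le\dots\le I$ be the partial sums of $I=\Av_tX_t$. For $p>1$ we have $I^p\le p\sum_i(I_i^{p-1}-I_{i-1}^{p-1})(I-I_{i-1})$. Conditioning the $i$th term on the $i$th grid time gives $\E I^p\le p\,\E[I^{p-1}\Xi]$. Thus $\|I\|_p\le p\|\Xi\|_p$.
\end{proof}

For random variables indexed by the grid and a deterministic $a$, we write
\[
X_\zeta=\OO(a)\quad\text{if}\quad\Av[c_\zeta X_\zeta]\prec a\ \text{ uniformly over deterministic weights }|c_\zeta|\le1 .
\]
Such relations may be multiplied by bounded deterministic functions of $\zeta$ and integrated over parameters. By Lemma~\ref{lem:occ}, $X_\zeta\prec a\chi_\lambda$ with $\lambda\ge h$ implies $X_\zeta=\OO(a)$. In particular $K_\zeta^h=\OO(1)$. By the \emph{volatility} of an It\^o process $X$ we mean $(d\langle X\rangle_s/ds)^{1/2}$.

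\begin{lemma}\label{lem:av}
Let $a,k\ge0$ and $\lambda\ge h$ be deterministic functions of $\tau\in[-T,T]$. Let $X^\zeta$ be It\^o processes on $[0,T]$ started from zero. Suppose that at time $s=t-\tau$ the drift of $X^\zeta$ is $\prec a(\tau)\chi_{\lambda(\tau)}(\zeta)$ and its volatility is $\prec k(\tau)\chi_{\lambda(\tau)}(\zeta)$. Then
\[
X_T^\zeta=\OO\bigg(\int a\,d\tau+\Big(\int(h^2+|\tau|)k^2\,d\tau\Big)^{1/2}\bigg).
\]
\end{lemma}

\begin{proof}
For the drift, apply Lemma~\ref{lem:occ} for each $\tau$ and integrate. Write the volatility as $k(\tau)Z_\tau^\zeta$ with $Z_\tau^\zeta\prec\chi_{\lambda(\tau)}$. The volatility of a weighted average is at most the average of the volatilities. Moreover $\Av_t(h^2+|t-s|)^{-1}\le C\log(1/h)$ for every $s$. By the Cauchy--Schwarz inequality in $t$ and the substitution $\tau=t-s$,
\[
\big\langle\Av[c_\zeta X^\zeta]\big\rangle_T\le C\log(1/h)\int(h^2+|\tau|)\,k(\tau)^2\,\Av_t\big(\Av_xZ_\tau^\zeta\big)^2\,d\tau .
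\]
Lemma~\ref{lem:occ} and the BDG inequality finish the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:pred}}\label{sec:pred}

Drop the indices $\zeta,1$ in \eqref{Y}. The conditional isometry gives
\[
\E[Y^2\mid\F_t]-\sigma^2(u(\zeta))=\E[Y\mid\F_t]^2+\frac1{m^2}\,\E\Big[\int_t^{t+\rho^2}\big(\|G_s\sigma(u_s)\|_\gamma^2-\sigma^2(u(\zeta))\|G_s\|_\gamma^2\big)ds\,\Big|\,\F_t\Big].
\]
The first term is $O(h)$ in $L^p$ by \eqref{Gbound}. For $t\le s\le t+\rho^2$, Lemma~\ref{lem:mom} gives
\[
\|\sigma(u(z,s))\sigma(u(z',s))-\sigma^2(u(\zeta))\|_p\le C(\rho+|z-x|+|z'-x|)^H .
\]
By \eqref{Gbound} and \eqref{gg}, the $L^p$ norm of the second term is thus at most
\[
C\rho^Hh^{-2H}\int_0^\infty(1\wedge h^2/\tau')^2\tau'^{H-1}d\tau'\le C\rho^H\le Ch^{H(1-1/n)}.
\]
Conditioning further on $u(\zeta)$ does not increase the $L^p$ norm. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

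Throughout this section we use the notation
\[
\nu=\min(2,1/H)\in(1,2],\qquad\ts=\sigma-\varsigma,\qquad S(E,z)=(\phi_E*\ts)(v+z),\qquad S(E)=S(E,0).
\]
Note that $\nu H=\min(1,2-\beta)$. Since $\ts$ is Lipschitz and vanishes at $v$,
\begin{equation}\label{Sbound}
\begin{gathered}
|S^{(k)}(E)|\le C_kE^{1/2-k},\qquad|\partial_zS|\le M,\qquad|\partial_z^2S|\le CE^{-1/2},\\
|S(E,z)-S(E',z)|\le M|E-E'|^{1/2}.
\end{gathered}
\end{equation}
We write $\phi_B^{[k]}=\partial_B^k\phi_B$, which equals $2^{-k}$ times the derivative of $\phi_B$ of order $2k$.

\subsection{The idea of the proof}
This subsection is informal and is not used later. A regression of $Q_\zeta$ on $u(\zeta)$ with bandwidth $\varepsilon$ returns approximately $\varsigma^2+2\varsigma S(\varepsilon^2)$. The bias is of order $\varepsilon$ if $\sigma$ has a corner at $v$. A smaller bandwidth would not help, because $u$ moves by $h^H$ within one grid cell.

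The bias can, however, be observed. Compare the martingale $U_s^\zeta$ with the Gaussian martingale in which $\sigma(u)$ is replaced by $\varsigma$. In It\^o's formula, the first order term is an integral of $\ts(u(\zeta'))$ over earlier points $\zeta'$, with weight $w^A$. The increment from $\zeta'$ to $\zeta$ is nearly Gaussian with variance $\varsigma^2D^A$, and nearly independent of the level. By Lemma~\ref{lem:D}, the integral then reduces to that of an exact derivative. The outcome is that the occupation densities at the bandwidths $h$ and $\varepsilon$ differ by the relative amount $2\theta S(\varepsilon^2)/\varsigma$. The denominator in \eqref{estimator} is chosen so that the two effects cancel.

\subsection{Decomposition and proof of Theorem \ref{thm:main}}
Let $\mathcal N(v)$ and $\mathcal D(v)$ be the two averages in the quotient \eqref{estimator}. Then
\begin{equation}\label{decomp}
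\mathcal N(v)-\varsigma^2\mathcal D(v)=\Av\big[\theta_\zeta K_\zeta^\varepsilon(Q_\zeta-\varsigma^2)\big]-\varsigma^2\Av\big[K_\zeta^h-K_\zeta^\varepsilon\big].
\end{equation}
The two terms are described by the following propositions, which are proved in Section~\ref{sec:props}.

\begin{proposition}\label{prop:N}
We have $K_\zeta^\varepsilon(Q_\zeta-\varsigma^2)=2\varsigma S(\varepsilon^2)K_\zeta^h+\OO(\varepsilon^\nu)$.
\end{proposition}

\begin{proposition}\label{prop:D}
We have $K_\zeta^h-K_\zeta^\varepsilon=2\theta_\zeta\varsigma^{-1}S(\varepsilon^2)K_\zeta^h+\OO(\varepsilon^\nu)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The leading terms cancel in \eqref{decomp}. Together with $|S(\varepsilon^2)|\le C\varepsilon$, this gives
\[
\mathcal N(v)-\sigma^2(v)\mathcal D(v)\prec\varepsilon^\nu,\qquad\mathcal D(v)-\Av[\theta_\zeta K_\zeta^\varepsilon]=\Av[K_\zeta^h-K_\zeta^\varepsilon]\prec\varepsilon .
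\]
On $[-M,M]$, both left sides are Lipschitz in $v$ with constant $\prec h^{-2}$. Taking an $h^4$-net, we see that both bounds hold for the supremum over $\{|v|\le M,\ \sigma(v)\ge\omega\}$.

Recall that $\theta_\zeta\ge c$ and that $\varepsilon$ is a positive power of $h$. Outside an event of negligible probability we therefore have $\mathcal D\ge c\omega>h$ on $\mathcal V_h$, and the error is $\prec\varepsilon^\nu$. The error is always $\prec h^{-2}$, so the exceptional event contributes a negligible amount. Finally, $\varepsilon^\nu=h^{\nu H(1-2/(nH))}$, and this exponent exceeds $\kappa$.
\end{proof}

\subsection{Proof of Propositions \ref{prop:N} and \ref{prop:D}}\label{sec:props}
We record two bounds that are used repeatedly. If $c\lambda^2\le B\prec\lambda^2$ and $X-u(\zeta)\prec\lambda$, then the rapid decay of the Gaussian density gives, for fixed $i,j\ge0$,
\begin{equation}\label{loc}
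(\lambda+|u(\zeta)-v|)^i\,|\partial^j\phi_B(X-v)|\prec\lambda^{i-j}\chi_\lambda .
\end{equation}
If $|x'-x|+\sqrt{\tau'}+\sqrt{|t-s|}\prec\lambda^{1/H}$ and $|f|\le g_{\tau'}(x'-\cdot)$, then
\begin{equation}\label{osc}
\|f\sigma(u_s)\|_\gamma\prec\tau'^{(H-1)/2},\qquad\|f\ts(u_s)\|_\gamma\prec\tau'^{(H-1)/2}(\lambda+|u(\zeta)-v|).
\end{equation}
This follows from $|\ts(u(z,s))|\le M|u(z,s)-u(\zeta)|+M|u(\zeta)-v|$, Lemma~\ref{lem:mom} and \eqref{gg}.

Both propositions rest on the following decoupling of increments from levels, proved in Section~\ref{sec:dec}.

\begin{proposition}\label{prop:dec}
Let $h\le b\le C$. Let $\zeta'-\zeta$ be a fixed offset with $|\zeta-\zeta'|\le Cb^{1/H}\log(1/h)$, and give weight zero to the points with $t'\notin[0,T]$. Let $B=B_\zeta\asymp b^2$ be deterministic, and put $D'=\int_0^{t'}\|\Gamma_s^\zeta-\Gamma_s^{\zeta'}\|_\gamma^2ds$. For each fixed $k\ge0$, uniformly in these parameters,
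\[
\phi_B^{[k]}(U_{t'}^\zeta-v)\,\ts(u(\zeta'))=S^{(k)}(B+\varsigma^2D')\,K_\zeta^h+\OO(b^{\nu-2k}).
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:N}]
Our parameters satisfy $\rho^H\le Ch^{1/n}\varepsilon$, and hence $h\le\rho\le C\varepsilon^\nu$. Fix $j$, drop the indices, and let $Y_s=\E[Y\mid\F_s]$. By It\^o's formula, with time integrals over $[t,t+j\rho^2]$,
\[
Y^2-\varsigma^2=Y_t^2+2\int Y_s\,dY_s+\frac1{m^2}\int\|G_s\ts(u_s)\|_\gamma^2\,ds+2\varsigma\int\ts(u(\zeta'))\,w(d\zeta').
\]
Multiply by $K_\zeta^\varepsilon$, which is $\F_t$-measurable and at most $C\chi_\varepsilon$. The first term becomes $\OO(h)$ by \eqref{Gbound}. The second becomes a martingale with volatility $\prec k\chi_\varepsilon$, where $k^2=h^{-2H}(1\wedge h^2/\tau')^2\tau'^{H-1}$ has bounded integral and $|\tau|\le n\rho^2$. It is $\OO(\rho)$ by Lemma~\ref{lem:av}. The third becomes $\OO(\varepsilon^2)$ by \eqref{Gbound}, \eqref{osc} and \eqref{loc}.

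In the last term, \eqref{wbound} bounds the density of $w$ by an integrable function of the offset $\zeta'-\zeta$. Offsets with $|x'-x|>\rho\log(1/h)$ contribute a negligible amount. To the others we apply Proposition~\ref{prop:dec} with $k=0$ and $B=\varepsilon^2$. Here $t'>t$, so $U_{t'}^\zeta=u(\zeta)$ and $D'=D(\zeta,\zeta')$. We obtain
\[
K_\zeta^\varepsilon(Y_{\zeta,j}^2-\varsigma^2)=2\varsigma K_\zeta^h\int S\big(\varepsilon^2+\varsigma^2D(\zeta,\zeta')\big)\,w_{\zeta,j}(d\zeta')+\OO(\varepsilon^\nu).
\]
Sum with the bounded coefficients $c_{\zeta,j}$, and expand $S$ at $\varepsilon^2$ to order $n-1$. By \eqref{system}, the Taylor polynomial contributes exactly $S(\varepsilon^2)$. By \eqref{Sbound}, \eqref{Dbound} and \eqref{wbound}, the remainder contributes at most $C\varepsilon^{1-2n}\rho^{2Hn}\le Ch^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:D}]
We show that, for $h\le b\le\varepsilon$ and $B=b^2$,
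\begin{equation}\label{flow}
\phi_B^{[1]}(u(\zeta)-v)=-2\theta_\zeta\varsigma^{-1}S'(B)K_\zeta^h+\OO(hb^{-2}+b^{\nu-2}).
\end{equation}
The proposition follows by integration over $B\in[h^2,\varepsilon^2]$, because $|S(h^2)|\le Ch\le C\varepsilon^\nu$.

Let $\tau=t-s$, $\lambda=b+\tau^{H/2}$ and $B_s=B+\varsigma^2\int_s^t\|\Gamma_r^\zeta\|_\gamma^2dr\asymp\lambda^2$. We will use
\begin{equation}\label{scales}
\int_0^T\lambda^{-2}\tau^{H-1}d\tau\prec1,\qquad\sqrt\tau\le C\lambda^\nu .
\end{equation}
Put $\zeta'=(x-y,t-\tau)$ and $w_\zeta(y,\tau)=\Gamma_s^\zeta(x-y)(\gamma*\Gamma_s^\zeta)(x-y)$. It\^o's formula for $\phi_{B_s}^{[1]}(U_s^\zeta-v)$ reads
\begin{align*}
\phi_B^{[1]}(u(\zeta)-v)={}&\phi_{B_0}^{[1]}(\bar u(\zeta)-v)+\int_0^t\partial\phi_{B_s}^{[1]}(U_s^\zeta-v)\,dU_s^\zeta+\int_0^t\phi_{B_s}^{[2]}(U_s^\zeta-v)\|\Gamma_s^\zeta\ts(u_s)\|_\gamma^2\,ds\\
&+2\varsigma\int_0^t\!\!\int\phi_{B_s}^{[2]}(U_s^\zeta-v)\,\ts(u(\zeta'))\,w_\zeta(y,\tau)\,dy\,d\tau .
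\end{align*}
The first term is bounded, since $t\ge T_0$. By \eqref{loc} and \eqref{osc}, the second has volatility $\prec\lambda^{-3}\tau^{(H-1)/2}\chi_\lambda$, and the integrand of the third is $\prec\lambda^{-2}\tau^{H-1}\chi_\lambda$. By Lemma~\ref{lem:av} and \eqref{scales}, these three terms are $\OO(hb^{-2}+b^{\nu-2})$.

For the last term let $A=A(\zeta)$. By \eqref{frozen} and \eqref{gg},
\[
w_\zeta+w^A\le C\tau^{H-1}g_\tau(y),\qquad|w_\zeta-w^A|\le C\tau^{H-1/2}g_\tau(y).
\]
The region $|y|>\sqrt\tau\log(1/h)$ contributes a negligible amount. Elsewhere we apply Proposition~\ref{prop:dec} with $k=2$, and with $\lambda,B_s$ in place of $b,B$. Since $B_s+\varsigma^2D'=B+\varsigma^2D(\zeta,\zeta')$, the last term equals
\[
2\varsigma K_\zeta^h\int_0^t\!\!\int S''\big(B+\varsigma^2D(\zeta,\zeta')\big)w_\zeta\,dy\,d\tau+\OO\Big(\int_0^T\lambda^{\nu-4}\tau^{H-1}d\tau\Big).
\]
The error is $\OO(b^{\nu-2})$ by \eqref{scales}.

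Now replace $w_\zeta$ by $w^A$ and $D$ by $D^A$. Both variances are at least $c\tau^H$. By \eqref{Sbound}, Lemma~\ref{lem:D} and \eqref{scales}, the integral changes by at most
\[
C\int_0^T\big(\lambda^{-3}\tau^{1/2}+\lambda^{-5}\tau^{(1+H)/2}\big)\tau^{H-1}d\tau\prec b^{\nu-2}.
\]
Extending it to $\tau=\infty$ costs $C\int_{T_0}^\infty\tau^{-1-H/2}d\tau\le C$. By Lemma~\ref{lem:D}, the resulting integral is
\[
\theta_\zeta\int_0^\infty S''(B+\varsigma^2e)\,de=-\theta_\zeta\varsigma^{-2}S'(B).
\]
This proves \eqref{flow}.
\end{proof}

\subsection{Proof of the auxiliary Proposition \ref{prop:dec}}\label{sec:dec}
Let $r=b^{1/H}$ and $\bar r=Cr\log(1/h)$, with $C\ge1$ so large that $\bar r\ge2|\zeta-\zeta'|$. If $\bar r^2>T_0$, then $1\prec b$ and the claim is trivial. So assume $\bar r^2\le T_0$. Put $E=B+\varsigma^2D'\prec b^2$. We prove that, uniformly in $|e|\le b\log(1/h)$,
\begin{gather}
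\phi_B(U_{t'}^\zeta-v-e)\big[\ts(u(\zeta'))-S(E,e)\big]=\OO(b^\nu),\label{two}\\
\phi_B(U_{t'}^\zeta-v-e)-K_\zeta^h=\OO(b).\label{onept}
\end{gather}
Since $S(E,e)\prec b$, these give $\phi_B(U_{t'}^\zeta-v-e)\ts(u(\zeta'))=S(E,e)K_\zeta^h+\OO(b^\nu)$. Use this with $B/2$ in place of $B$ and integrate against $\phi_{B/2}^{[k]}(e)\,de$. This weight is bounded by $Cb^{-2k}\phi_{Cb^2}(e)$, so the values $|e|>b\log(1/h)$ contribute a negligible amount. The proposition then follows from the semigroup property of $\phi$.

\smallskip\noindent\emph{Step 1: an interpolating process.}
For $s\le t'$ consider the martingale $X_s=(U_s^\zeta-v-e,\ U_s^{\zeta'}-U_s^\zeta)$. Its kernels are $f^1=\Gamma^\zeta$ and $f^2=\Gamma^{\zeta'}-\Gamma^\zeta$. Let $\xi_s^i=\varsigma\int_s^{t'}\!\int f^i\,dW$, and define
\[
F_s(z_1,z_2)=\E\Big[\phi_B(z_1+\xi_s^1)\big\{\ts(v+e+z_1+z_2+\xi_s^1+\xi_s^2)-S(E,e)\big\}\Big].
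\]
The left side of \eqref{two} is $F_{t'}(X_{t'})$. The function $F$ solves the backward equation of the Gaussian pair. So the drift and the volatility of $F_s(X_s)$ are
\begin{equation}\label{ito}
\frac12\sum_{i,j}\partial_i\partial_jF_s(X_s)\Big[\langle f_s^i\sigma(u_s),f_s^j\sigma(u_s)\rangle_\gamma-\varsigma^2\langle f_s^i,f_s^j\rangle_\gamma\Big]\quad\text{and}\quad\Big\|\sum_i\partial_iF_s(X_s)f_s^i\sigma(u_s)\Big\|_\gamma .
\end{equation}
The bracket equals $\langle f^i\ts(u),f^j\sigma(u)\rangle_\gamma+\varsigma\langle f^i,f^j\ts(u)\rangle_\gamma$ and is estimated by \eqref{osc}.

We can compute $F_s$. Let $\xi^0$ be an independent centered Gaussian variable of variance $B$, and condition on $z_1+\xi_s^1+\xi^0=0$. Gaussian regression of $\xi_s^2-\xi^0$ on $\xi_s^1+\xi^0$ gives
\begin{equation}\label{F}
F_s(z_1,z_2)=\phi_{B_s}(z_1)\big[S(E_s,\,e+z_2+\alpha_sz_1)-S(E,e)\big],
\end{equation}
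where
\[
B_s=B+\Var\xi_s^1,\qquad\alpha_s=\frac{B-\Cov(\xi_s^1,\xi_s^2)}{B_s},\qquad E_s=B+\Var\xi_s^2-\alpha_s^2B_s .
\]
The number $E_s$ is also the conditional variance of $\xi_s^1+\xi_s^2$ given $\xi_s^1+\xi^0$. By the Cauchy--Schwarz inequality and \eqref{norm},
\begin{equation}\label{Es}
E_s\ge\Var(\xi_s^1+\xi_s^2)\,B/B_s\ge c\min\big(b^2,(t'-s)^H\big).
\end{equation}
In particular $F_s$ is smooth for $s<t'$. It is continuous up to $s=t'$, so It\^o's formula extends to $t'$ by the integrable bounds below.

\smallskip\noindent\emph{Step 2: times with $\tau=t-s\ge\bar r^2$.}
Put $\lambda=\tau^{H/2}\ge b$ and $\mu=b^\nu\lambda^{1-\nu}$. Then $B_s\asymp\lambda^2$, the product $\lambda\mu$ is non-decreasing in $\tau$, and
\[
\mu\le b,\qquad b^2\le\lambda\mu\le Cb^\nu,\qquad r/\sqrt\tau\le\mu/\lambda,\qquad h^2+\tau\le C\lambda^2 .
\]
By \eqref{incr}, $f_s^2\prec(r/\sqrt\tau)g_\tau(x-\cdot)\le(\mu/\lambda)g_\tau(x-\cdot)$. Hence
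\[
0\le E-B-\Var\xi_s^2=\varsigma^2\int_0^s\|f_{s'}^2\|_\gamma^2\,ds'\prec r^2\tau^{H-1}\le\mu^2 .
\]
In the same way, \eqref{BDG} and the Lipschitz bound for $\bar u$ give $X_s^2\prec r+r\tau^{(H-1)/2}\le C\mu$. The times after $t-\bar r^2$ contribute $\prec b^2$ to $\Cov(\xi_s^1,\xi_s^2)$, and the earlier ones contribute $\prec\int_{\bar r^2}^\tau(\lambda\mu)(\tau')\,d\tau'/\tau'\prec\lambda\mu$. Therefore
\[
\alpha_s\prec\mu/\lambda,\qquad E_s-E\prec\mu^2 .
\]
By \eqref{Sbound}, the bracket in \eqref{F} at $X_s$ is $\prec\mu(1+|X_s^1|/\lambda)$. Also $|\partial_zS|\le M$, and $|\partial_z^2S(E_s,\cdot)|\le C/b\le C/\mu$ by \eqref{Es}. Differentiating \eqref{F} and using \eqref{loc}, we find
\begin{equation}\label{symbol}
\lambda^i\mu^j\,|\partial_1^i\partial_2^jF_s(X_s)|\,\Big(1+\frac{|u(\zeta)-v|}\lambda\Big)\prec\mu\chi_\lambda,\qquad i+j\le2 .
\end{equation}
In \eqref{ito}, each derivative $\partial_2$ is accompanied by a kernel $f^2$, and thus by a factor $\mu/\lambda$. By \eqref{osc}, the drift is $\prec\lambda\mu\tau^{-1}\chi_\lambda$ and the volatility is $\prec\mu\tau^{-1/2}\chi_\lambda$. Since $\lambda\mu\le Cb^\nu$ and $(h^2+\tau)\mu^2\le Cb^{2\nu}$, Lemma~\ref{lem:av} shows that these times contribute $\OO(b^\nu)$. At $s=0$ we have $\lambda\asymp1$, so \eqref{symbol} also gives $F_0(X_0)\prec b^\nu$.

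\smallskip\noindent\emph{Step 3: times $t-\bar r^2<s<t'$.}
Here $cb^2\le B_s\prec b^2$, $E_s\prec b^2$, $\alpha_s\prec1$ and $X_s^2\prec b$. So \eqref{symbol} holds with $\lambda=\mu=b$, except that for $i+j=2$ the bound \eqref{Es} produces the extra factor $1+b(t'-s)^{-H/2}$. Both kernels are bounded by $Cg_{t-s}(x-\cdot)+Cg_{t'-s}(x'-\cdot)$. Put $q_s=(t-s)^{H-1}\one_{s<t}+(t'-s)^{H-1}$. The drift is $\prec q_s(1+b(t'-s)^{-H/2})\chi_b$, and the volatility is $\prec q_s^{1/2}\chi_b$. On this time interval,
\[
\int q_s\,ds\prec b^2,\qquad\int q_s(t'-s)^{-H/2}ds\prec b,\qquad h^2+|\tau|\prec b^2 .
\]
By Lemma~\ref{lem:av}, the contribution is $\OO(b^2)$. This proves \eqref{two}.

\smallskip\noindent\emph{Step 4: proof of \eqref{onept}.}
The two terms in \eqref{onept} are the terminal values of
\[
\phi_{B_s}(U_s^\zeta-v-e),\quad s\le t\wedge t',\qquad\text{and}\qquad\phi_{B_s'}(U_s^\zeta-v),\quad s\le t,
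\]
where $B_s'=h^2+\varsigma^2\int_s^t\|\Gamma_{s'}^\zeta\|_\gamma^2ds'$. Both processes obey the one-dimensional version of \eqref{ito}.

For $\tau<\bar r^2$ we treat them separately, with $\lambda=b$ and $\lambda=h+\tau^{H/2}$ respectively. The drifts are $\prec\lambda^{-1}\tau^{H-1}\chi_\lambda$ and the volatilities are $\prec\lambda^{-1}\tau^{(H-1)/2}\chi_\lambda$. In both cases $\int_0^{\bar r^2}\lambda^{-2}\tau^{H-1}d\tau\prec1$, $\lambda\prec b$ and $h^2+\tau\prec b^2$. So the contribution is $\OO(b)$.

For $\tau\ge\bar r^2$ we take the difference, with $\lambda=\tau^{H/2}$. Both variances are of order $\lambda^2$, while $B_s-B_s'\prec b^2$ and $e\prec b$. By the mean value theorem, the difference satisfies \eqref{loc} with an extra factor $b/\lambda$. Its drift is $\prec b\tau^{-1}\chi_\lambda$, its volatility is $\prec b\lambda^{-1}\tau^{-1/2}\chi_\lambda$, and its initial value is $\prec b$. Lemma~\ref{lem:av} again gives $\OO(b)$. \qed

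\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

In this section $d=1$, $b=h^\kappa$, $\psi=\sigma_1-1$, and $M\ge2\vee|v|$. Let $\mathbf u^i\in\R^N$, $N\le Ch^{-3}$, be the vector of observations under $\sigma_i$. Let $\mathbf g$ be an independent standard Gaussian vector. We first compare the observations after adding a polynomially small noise, and then remove that noise.

\begin{proposition}\label{prop:KL}
For every fixed $q_0>0$ and $\delta=h^{q_0}$, the relative entropy of the law of $\mathbf u^1+\delta\mathbf g$ with respect to that of $\mathbf u^0+\delta\mathbf g$ is $\prec Nb^3$.
\end{proposition}

\begin{proposition}\label{prop:TV}
If $q_0$ is large enough, then for $i=0,1$ the total variation distance between the laws of $\mathbf u^i$ and $\mathbf u^i+h^{q_0}\mathbf g$ tends to zero.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $Nb^3\le Ch^{3(\kappa-1)}$, the two propositions and Pinsker's inequality give the first claim. Under $\sigma_0$ the field is Gaussian, with bounded means and with variances of order one on $\G_h$. Hence $\E\widehat p_h(v)\ge c$. Conditioning on the earlier time gives $\E[K_\zeta^\varepsilon K_{\zeta'}^\varepsilon]\le C(\varepsilon^2+|t-t'|^H)^{-1/2}$, so $\E\widehat p_h(v)^2\le C$. By the Paley--Zygmund inequality, $\PP_0(\widehat p_h(v)\ge\omega)\ge c$ for some $\omega>0$.

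As $\sigma_1^2(v)-\sigma_0^2(v)\ge2h^\kappa$, the two events in the theorem cover $\{\widehat p_h(v)\ge\omega\}$. The sum of their probabilities is therefore at least $c-\|\PP_0-\PP_1\|_{\mathrm{TV}}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:KL}]
Let $u$ be the solution for $\sigma_1$, and let $\mathbf C_s$ be the matrix $(\langle\Gamma_s^\zeta,\Gamma_s^{\zeta'}\rangle_\gamma)_{\zeta,\zeta'\in\G_h}$.

\smallskip\noindent\emph{Step 1.} We claim that, for all $\eta,q>0$, all $\mathbf c\in\R^N$ and $f=\sum_\zeta\mathbf c_\zeta\Gamma_s^\zeta$,
\begin{equation}\label{mult}
\E\|f\psi(u_s)\|_\gamma^2\lesssim b^3\|f\|_\gamma^2+h^q|\mathbf c|^2\Tr\mathbf C_s .
\end{equation}
Here $\lesssim$ hides a factor $C_{\eta,q}h^{-C\eta}$, with $C$ independent of $\eta$.

If $s\le h^\eta$, then $u(z,s)-u_0(z)\prec h^{\eta H/2}$, while $|u_0-v|\ge c$. So $\sup_z\|\psi(u(z,s))\|_2$ is negligible, and the second term in \eqref{mult} suffices. If $s\ge h^\eta$, Lemma~\ref{lem:ball} with $\tau=s$ gives $\E\psi(u(z,s))^2\lesssim b^3$. For white noise this proves \eqref{mult}.

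For a Riesz kernel more is needed, since $f$ may oscillate. Let $\varphi$ be a $1$-Lipschitz cutoff with values in $[0,1]$, equal to one for $|z|\le\log(1/h)$ and to zero for $|z|\ge1+\log(1/h)$. Put $X=\varphi\psi(u_s)$. By \eqref{heat} and \eqref{norm}, the part $(1-\varphi)\psi(u_s)$ is absorbed in the second term of \eqref{mult}. Let $r=b^{1/H}$ and $0<y\le r$. The two bounds of Lemma~\ref{lem:ball}, Lemma~\ref{lem:mom} and H\"older's inequality give
\[
\E|X(z)X(z')|\lesssim\frac{b^4}{(r+|z-z'|)^H},\qquad\E|\nabla_yX(z)\nabla_yX(z')|\lesssim\frac{y^{2H}b^2}{(r+|z-z'|)^H}.
\]
Indeed, $\|\nabla_yX(z)\|_p\le Cy^H$, and $\nabla_yX(z)=0$ unless $u(z,s)$ or $u(z+y,s)$ is within $b$ of $v$. Since $\beta<1<\beta+H$, we have $\int|z|^{-\beta}(r+|z|)^{-H}dz=Cr^{1-\beta}/b$. For deterministic $F\in L^2(\R)$, Schur's test yields
\begin{equation}\label{schur}
\E\|FX\|_\gamma^2\lesssim b^3r^{1-\beta}\|F\|_{L^2}^2,\qquad\E\|F\nabla_yX\|_\gamma^2\lesssim b^3\,\frac yr\,y^{1-\beta}\|F\|_{L^2}^2 .
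\end{equation}

Recall that $\|f\|_\gamma^2=c\int|\hat f(\xi)|^2|\xi|^{\beta-1}d\xi$. Let $y_j=2^{-j}r$ for $j\ge0$. Split $\hat f$ into the regions $|\xi|\le1/r$ and $1<y_j|\xi|\le2$. On the latter $|e^{i\xi y_j}-1|\ge c$, so we can write
\[
f=f_*+\sum_j\nabla_{y_j}F_j,\qquad r^{1-\beta}\|f_*\|_{L^2}^2+\sum_jy_j^{1-\beta}\|F_j\|_{L^2}^2\le C\|f\|_\gamma^2 .
\]
Then
\[
fX=f_*X-\sum_jF_j(\cdot+y_j)\nabla_{y_j}X+\sum_j\nabla_{y_j}(F_jX).
\]
The first two terms have expected squared norm $\lesssim b^3\|f\|_\gamma^2$, by \eqref{schur} and the summability of $2^{-j/2}$. For the third, note that $\sum_j|e^{i\xi y_j}-1|^2(y_j|\xi|)^{\beta-1}\le C$. The Cauchy--Schwarz inequality on the Fourier side gives
\[
\E\Big\|\sum_j\nabla_{y_j}(F_jX)\Big\|_\gamma^2\le C\sum_jy_j^{1-\beta}\,\E\|F_jX\|_{L^2}^2\lesssim b^3\|f\|_\gamma^2 .
\]
This proves \eqref{mult}.

\smallskip\noindent\emph{Step 2.} We use \cite[Proposition 1]{Lehec}: if $\mathbf B$ is a Brownian motion on a filtered space and $\mathbf a$ is adapted, then the law of $\mathbf B+\int\mathbf a\,ds$ has relative entropy at most $\frac12\E\int|\mathbf a|^2ds$ with respect to Wiener measure. Following an idea of \cite[Section 2.2]{EMZ}, we turn the difference of two martingales into such a drift.

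Put $\mathbf C_s=\delta^2I$ for $T<s\le T+1$, and $\Sigma_s=\int_s^{T+1}\mathbf C_{s'}ds'$. On an extension of the space, the Gaussian martingale $(\int_0^s\!\int\Gamma^\zeta dW)_\zeta$, $s\le T$, equals $\int_0^s\mathbf C^{1/2}d\mathbf B$ for a Brownian motion $\mathbf B$ in $\R^N$. We take $\mathbf g=\mathbf B_{T+1}-\mathbf B_T$. With $\mathbf R_s=(\int_0^s\!\int\Gamma^\zeta\psi(u)\,dW)_\zeta$,
\[
\mathbf u^0+\delta\mathbf g=\bar{\mathbf u}+\int_0^{T+1}\mathbf C_s^{1/2}d\mathbf B_s,\qquad\mathbf u^1=\mathbf u^0+\mathbf R_T .
\]
Let $\mathbf P_s=\int_0^{s\wedge T}\Sigma^{-1}d\mathbf R$. Integration by parts gives $\int_0^{T+1}\mathbf C_s\mathbf P_s\,ds=\mathbf R_T$. So $\mathbf u^1+\delta\mathbf g$ is obtained from $\mathbf u^0+\delta\mathbf g$ by adding the drift $\mathbf C^{1/2}\mathbf P$ to $\mathbf B$. Relative entropy does not increase under measurable maps. By It\^o's isometry, the entropy in question is thus at most
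\[
\frac12\,\E\int_0^{T+1}\mathbf P_s^\top\mathbf C_s\mathbf P_s\,ds=\frac12\int_0^T\Tr\big(\Sigma_s^{-1}\,d\E\langle\mathbf R\rangle_s\big)\lesssim b^3\int_0^T\Tr(\Sigma_s^{-1}\mathbf C_s)\,ds+h^qN^2\delta^{-2},
\]
where we used \eqref{mult} as an inequality between matrices. The last integral equals
\[
\log\det\Sigma_0-\log\det\Sigma_T\le N\log(1+CN\delta^{-2})\prec N .
\]
Taking $q$ large and $\eta$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:TV}]
We apply the method of \cite{DR,FP} at all grid points at once. Let $\sigma=\sigma_i$, so that $1\le\sigma\le2$. Let $R\le h^{1+2/\beta}$ and $\ell=R^H$, and let $J$ be the union of the intervals $(t-R^2,t]$ over the grid times $t$. Let $u^J$ solve \eqref{SPDE} with the noise switched off during $J$. By \eqref{BDG}, the function $e(s)=\sup_z\|u(z,s)-u^J(z,s)\|_2^2$ satisfies
\[
e(s)\le C\int_0^s(s-s')^{H-1}\big(e(s')+\one_J(s')\big)ds' .
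\]
Iteration gives $e(s)\le C\int_0^s(s-s')^{H-1}\one_J(s')ds'$. For a grid point $\zeta$ we have $J\cap[0,t-R^2]\subset[0,t-h^2]$, and hence
\[
\|U_{t-R^2}^\zeta-u^J(\zeta)\|_2^2\le C\int_0^{t-R^2}(t-s)^{H-1}\big(e(s)+\one_J(s)\big)ds\le Ch^{-2}|J|\le Ch^{-4}R^2 .
\]
Let $\mathbf z=(u^J(\zeta)+\sigma(u^J(\zeta))\xi_\zeta)_\zeta$, with $\xi_\zeta$ as in Lemma~\ref{lem:mom}. By \eqref{euler}, $\E|\mathbf u^i-\mathbf z|\le h^{-C}\ell^\nu$, where $\nu=\min(2,1/H)>1$ as before.

The Gaussian vector $(\xi_\zeta)$ is independent of $u^J$, and its components at different times are independent. By \eqref{norm}, its variances are at least $c\ell^2$, while the off-diagonal covariances in a row sum to at most $Ch^{-1}(R/h)^\beta\ell^2\le Ch\ell^2$. Given $u^J$, the vector $\mathbf z$ is therefore Gaussian with covariance at least $c\ell^2I$.

Let $F:\R^N\to[-1,1]$ be continuous and $F_a=\E F(\cdot+a\mathbf g)$. Then $\partial_aF_a=a\Delta F_a$, and $\Delta F_a$ is Lipschitz with constant $CN^2a^{-3}$. Moving the Laplacian onto the Gaussian factor of the law of $\mathbf z$ gives $|\E\Delta F_a(\mathbf z)|\le CN\ell^{-2}$. Thus
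\[
|\partial_a\E F_a(\mathbf u^i)|\le h^{-C}\big(a\ell^{-2}+a^{-2}\ell^\nu\big).
\]
For $a\le\delta=h^{q_0}$ choose $\ell=a^{3/(2+\nu)}$, which is admissible when $q_0$ is large. Integration over $a\in(0,\delta)$ yields
\[
|\E F(\mathbf u^i+\delta\mathbf g)-\E F(\mathbf u^i)|\le h^{-C}\delta^{2(\nu-1)/(2+\nu)},
\]
with $C$ independent of $q_0$ and $F$. The right side tends to zero for large $q_0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAGIV} M.~Andersson, B.~Avelin, V.~Garino, P.~Ilmonen and L.~Viitasaari, \emph{Non-parametric estimation of non-linear diffusion coefficient in parabolic SPDEs}, arXiv:2509.12921.

\bibitem{AV} B.~Avelin and L.~Viitasaari, \emph{On existence and uniqueness of the solution for stochastic partial differential equations}, Theory Probab. Math. Statist. 104 (2021).

\bibitem{BT} M.~Bibinger and M.~Trabs, \emph{Volatility estimation for stochastic PDEs using high-frequency observations}, Stochastic Process. Appl. 130 (2020).

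\bibitem{Chong1} C.~Chong, \emph{High-frequency analysis of parabolic stochastic PDEs}, Ann. Statist. 48 (2020).

\bibitem{Chong2} C.~Chong, \emph{High-frequency analysis of parabolic stochastic PDEs with multiplicative noise}, arXiv:1908.04145.

\bibitem{Chorowski} J.~Chorowski, \emph{Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies}, Bernoulli 24 (2018).

\bibitem{Cialenco} I.~Cialenco, \emph{Statistical inference for SPDEs: an overview}, Stat. Inference Stoch. Process. 21 (2018).

\bibitem{CM} F.~Comte and N.~Marie, \emph{On a Nadaraya--Watson estimator with two bandwidths}, arXiv:2001.09445.

\bibitem{Dalang} R.~C.~Dalang, \emph{Extending the martingale measure stochastic integral with applications to spatially homogeneous s.p.d.e.'s}, Electron. J. Probab. 4 (1999).

\bibitem{DR} A.~Debussche and M.~Romito, \emph{Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise}, Probab. Theory Related Fields 158 (2014).

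\bibitem{EMZ} R.~Eldan, D.~Mikulincer and A.~Zhai, \emph{The CLT in high dimensions: quantitative bounds via martingale embedding}, Ann. Probab. 48 (2020); arXiv:1806.09087.

\bibitem{FZ} D.~Florens-Zmirou, \emph{On estimating the diffusion coefficient from discrete observations}, J. Appl. Probab. 30 (1993).

\bibitem{FKM} M.~Foondun, D.~Khoshnevisan and P.~Mahboubi, \emph{Analysis of the gradient of the solution to a stochastic heat equation via fractional Brownian motion}, Stoch. Partial Differ. Equ. Anal. Comput. 3 (2015).

\bibitem{FP} N.~Fournier and J.~Printems, \emph{Absolute continuity for some one-dimensional processes}, Bernoulli 16 (2010).

\bibitem{Friedman} A.~Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{HT} F.~Hildebrandt and M.~Trabs, \emph{Parameter estimation for SPDEs based on discrete observations in time and space}, Electron. J. Stat. 15 (2021).

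\bibitem{Hoffmann} M.~Hoffmann, \emph{$L_p$ estimation of the diffusion coefficient}, Bernoulli 5 (1999).

\bibitem{JR} J.~Jan\'ak and M.~Rei\ss, \emph{Parameter estimation for the stochastic heat equation with multiplicative noise from local measurements}, Stochastic Process. Appl. 175 (2024).

\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov and N.~N.~Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{Lehec} J.~Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat. 49 (2013); arXiv:1006.3028.

\bibitem{OT} C.~Olivera and C.~Tudor, \emph{Temporal quadratic and higher order variation for the nonlinear stochastic heat equation and applications to parameter estimation}, arXiv:2504.18450.

\bibitem{PT} J.~Posp\'i\v{s}il and R.~Tribe, \emph{Parameter estimates and exact variations for stochastic heat equations driven by space-time white noise}, Stoch. Anal. Appl. 25 (2007).

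\bibitem{Walsh} J.~B.~Walsh, \emph{An introduction to stochastic partial differential equations}, Lecture Notes in Math. 1180, Springer, 1986.

\end{thebibliography}

\end{document}
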